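\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Necessary and Sufficient Conditions for Input-to-State Stabilization of a Coupled ODE-PDE System With Bounded Measurable Time-Varying Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a linear ODE coupled to a boundary-controlled one-dimensional reaction-diffusion equation can be made input-to-state stable (ISS) with a prescribed decay rate. The time-varying coefficients of both subsystems are only bounded and measurable. A causal controller exists if and only if the ODE alone admits a bounded Lipschitz feedback gain with a larger rate. When the reaction coefficient depends on time only, an explicit law with a time-invariant kernel then gives ISS in every $L^p$-norm, $1\le p\le\infty$. This law needs only bounds on the PDE coefficients, and it makes the gains from the PDE disturbances to the ODE state arbitrarily small. For reaction coefficients that depend on space and time, the same criterion holds in the $L^2$-norm, and adding a dual condition characterizes stabilization from the flux at the actuated end. These last two results use non-explicit sampled-data controllers that need the coefficients one sampling period in advance.
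\end{abstract}

\section{Introduction}
\subsection{Literature Review and Research Motivation}
A finite-dimensional plant actuated through a diffusive medium is described by an ODE coupled to a parabolic PDE. For constant coefficients, such systems are stabilized by backstepping \cite{K09,TX}; see \cite{survey} for a survey. Input-to-state stability (ISS) measures the effect of disturbances \cite{KK}. It has been obtained by output feedback for a time-invariant cascade with a feedforward nonlinear ODE in \cite{BD}.

When the coefficients vary in time, the usual kernel equations contain time derivatives and are solved under analyticity or Gevrey assumptions \cite{SK05,MK}. For a single PDE whose reaction coefficient depends on time only, Bi, Zheng and Zhu \cite{BZZ} avoid these assumptions with a time-invariant kernel and obtain ISS in the $L^\infty$-norm. Once an unstable ODE is attached, however, it is not enough to damp the PDE, because its boundary value must also steer the ODE.

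The closest work is that of Bi, Zheng, Zhu and Zhang \cite{BZZZ}. Their main theorem gives ISS in the $L^2$-norm for system \eqref{sys} below under three hypotheses:
\begin{itemize}
\item the coefficients are analytic, with $i$-th derivatives bounded by $\alpha^{i+1}i!$ on $[0,\infty)$;
\item the ODE has a uniformly exponentially stabilizing gain that obeys the same bounds;
\item the Robin coefficient at the unactuated end is a sufficiently large constant chosen by the designer.
\end{itemize}
Their controller involves all time derivatives of the coefficients, and output feedback is left as future work. We ask which of these hypotheses are needed and which decay rates can be reached.

\subsection{Challenges and Contributions}
The first challenge concerns the design. The series used in \cite{BZZZ} to compensate the diffusion exactly have no meaning for measurable coefficients. We use approximate tracking instead. A kernel with damping $\omega^2$ is exponentially large in $\omega$, and it multiplies the coupling terms. The key estimate shows that the heat kernel of the target system cancels this growth at $x=0$ and leaves a factor of order $\omega^{-1/2}$.

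The second challenge is that some regularity is indispensable. Diffusion filters out fast oscillations, so a stabilizable ODE may be impossible to stabilize through the PDE. An exact criterion has to capture this loss for every controller, linear or not.

The contributions, all for bounded measurable coefficients, are as follows.
\begin{enumerate}
\item[(i)] For a reaction coefficient $c(t)$, every bounded Lipschitz stabilizing gain of the ODE yields an explicit controller that gives ISS in all $L^p$-norms, at any rate below that of the gain. The Robin coefficient may be unknown, time-varying and of either sign. The gains from the PDE disturbances to the ODE state tend to zero as $\omega\to\infty$ (Theorem~\ref{thm:iss}).
\item[(ii)] Such a gain exists whenever any causal controller achieves ISS, and this identifies the achievable rates exactly (Theorem~\ref{thm:iff}). Thus the first and third hypotheses of \cite{BZZZ} can be removed, and the second is necessary and sufficient.
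\item[(iii)] In the $L^2$-norm, the criterion is unchanged for a known reaction coefficient $c(x,t)$. A dual condition completes it to a criterion for output feedback from $u_x(1,t)$ alone (Theorem~\ref{thm:out}).
\end{enumerate}

Several ingredients come from earlier work. The kernel is the Bessel kernel of \cite{SK04}, and the idea of keeping it fixed while $c(t)$ varies is taken from \cite{BZZ}. Our criteria are inequalities of weak observability type, as in \cite{AM} for discrete-time systems and \cite{TWX} for autonomous ones. Their particular feature is that the observed signal is integrated before it is measured. We also use the Riccati equation \cite{Kal}, Perron's test inputs and roughness arguments \cite{Cop}, the compactness-uniqueness method, and Douglas' factorization \cite{Dou}.

\subsection{Organization and Notation}
Section~\ref{sec:prob} states the problem and Section~\ref{sec:design} constructs the controller. Section~\ref{sec:iss} proves the ISS estimate. Section~\ref{sec:iff} gives the criteria, and Section~\ref{sec:ex} treats two examples. Three proofs are deferred to the Appendix.

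\emph{Notation:} $|\cdot|$ is the Euclidean or induced matrix norm, $\|\cdot\|_p$ is the norm of $L^p(0,1)$, and $\ip uv:=\int_0^1uv\dd x$. We put $\|(X,u)\|_p:=|X|+\|u\|_p$. For functions of time, $(a*b)(t):=\int_0^ta(t-s)b(s)\dd s$, the norm of $L^1(0,\infty)$ is $\|\cdot\|_{L^1}$, and
\[
|d|_{\sigma,t}:=\operatorname*{ess\,sup}_{0\le s\le t}e^{-\sigma(t-s)}|d(s)|,\qquad
[b]_{s,T}:=\sup_{s\le t_1\le t_2\le s+T}\Big|\int_{t_1}^{t_2}b(t)\dd t\Big|.
\]
In $|f|_{\sigma,t}$, the size of $f(\cdot,s)$ is $\|f(\cdot,s)\|_\infty$. We fix a smooth function $\chi$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$.

\section{Problem Statement}\label{sec:prob}
We study the system of \cite{BZZZ}, with the Robin coefficient $l$ now part of the plant:
\begin{subequations}\label{sys}
\begin{align}
\dot X(t)&=A(t)X(t)+B(t)u(0,t)+D(t),\\
u_t(x,t)&=u_{xx}(x,t)+c\,u(x,t)+f(x,t),\qquad 0<x<1,\\
u_x(0,t)&=l(t)u(0,t)+C(t)X(t)+d_0(t),\\
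u(1,t)&=U(t)+d_1(t).
\end{align}
\end{subequations}
Here $X(t)\in\R^N$, the initial state is $(X_0,u_0)$, and the control $U$ and the disturbances $D,f,d_0,d_1$ are measurable and bounded on bounded time intervals. Our only standing assumption is that \emph{$A,B,C,c,l$ are measurable and bounded by a constant $M\ge1$}. We take $c=c(t)$, except in statements that allow $c=c(x,t)$.

Write $y:=u(0,\cdot)$ and $g:=ly+CX+d_0$, and let $\mathcal V:=\{\varphi\in C^2[0,1]:\varphi'(0)=\varphi(1)=0\}$. We consider pairs $(X,u)$ such that $\|u(t)\|_1$ is locally bounded, $u(\cdot,t)$ is continuous on $[0,1)$ for a.e.\ $t$, and $y\in L^1_{\rm loc}[0,\infty)$. Such a pair is a \emph{solution} if the ODE and the identities
\begin{equation}\label{weak}
\tfrac{\mathrm d}{\mathrm dt}\ip u\varphi=\ip u{\varphi''}+\ip{cu+f}\varphi-g\,\varphi(0)-(U+d_1)\varphi'(1),\qquad\varphi\in\mathcal V,
\end{equation}
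hold in integrated form with the given initial state.

Let $\varphi_n(x):=\cos((n+\frac12)\pi x)$ and
\[
G(x,z,t):=2\sum_{n\ge0}e^{-(n+1/2)^2\pi^2t}\varphi_n(x)\varphi_n(z),\qquad H(x,t):=-G_z(x,1,t).
\]
The operator $S(t)$ with kernel $G(\cdot,\cdot,t)$ is a contraction on each $L^p$. The maximum principle and the resolvent formula give, for $\nu>0$,
\begin{gather}
0\le G\le(\pi t)^{-1/2},\qquad H\ge0,\qquad\|H(\cdot,t)\|_1=G(0,0,t),\label{G1}\\
\int_0^\infty\! e^{-\nu^2t}G(0,z,t)\dd t=\frac{\sinh\nu(1-z)}{\nu\cosh\nu}\le\frac{e^{-\nu z}}\nu,\qquad
\int_0^\infty\! e^{-\nu^2t}H(x,t)\dd t=\frac{\cosh\nu x}{\cosh\nu}.\label{G2}
\end{gather}
Moreover, $G$ and its derivatives are bounded on each set $\{|x-z|\ge\delta\}$, $\delta>0$, and decay exponentially as $t\to\infty$. Testing with $\varphi_n$ shows that \eqref{weak} is equivalent to
\begin{equation}\label{duh}
u(t)=S(t)u_0+\int_0^t\Big(S(t-s)(cu+f)(s)-G(\cdot,0,t-s)g(s)+H(\cdot,t-s)(U+d_1)(s)\Big)\dd s.
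\end{equation}

\begin{lemma}\label{lem:wp}
Allow $c=c(x,t)$, and let $u_0\in L^p$, $1\le p\le\infty$. System \eqref{sys} has a unique solution if $U$ is prescribed, and also if $U=\Gamma(t)X+\ip\gamma u$ with bounded measurable $\Gamma,\gamma$. For $0\le t-s\le T$,
\[
\|(X,u)(t)\|_p\le C_{M,T}\Big(\|(X,u)(s)\|_p+\operatorname*{ess\,sup}_{[s,t]}\big(|U|+|D|+\|f\|_\infty+|d_0|+|d_1|\big)\Big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:wp}.

A \emph{causal controller} is any rule that assigns a control $U$ to the initial state and the disturbances, such that $U|_{[0,t]}$ depends on the disturbances only through their restrictions to $[0,t]$. It may be nonlinear and dynamic, and it may know the coefficients for all times. For $\sigma\ge0$, the closed loop is \emph{$\sigma$-ISS in $L^p$} if there is a constant $\mathcal N$ such that all its solutions satisfy
\begin{equation}\label{iss}
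\|(X,u)(t)\|_p\le\mathcal N\Big(e^{-\sigma t}\|(X_0,u_0)\|_p+|D|_{\sigma,t}+|f|_{\sigma,t}+|d_0|_{\sigma,t}+|d_1|_{\sigma,t}\Big),\qquad t\ge0.
\end{equation}
For $\sigma>0$ this is a fading memory estimate \cite{KK}, and it implies ISS as stated in \cite{BZZZ}.

Our criteria are the following conditions, which involve only finite-dimensional data.
\begin{itemize}
\item[$(S_\sigma)$] There are $T,L>0$ such that, for all $s\ge0$ and all solutions of $\dot\eta=-(A+\sigma I)^\top\eta$,
\[|\eta(s)|\le\tfrac12|\eta(s+T)|+L[B^\top\eta]_{s,T}.\]
\item[$(D_\sigma)$] There are $T,L>0$ such that, for all $s\ge0$ and all solutions of $\dot\xi=(A+\sigma I)\xi$,
\[|\xi(s+T)|\le\tfrac12|\xi(s)|+L[C\xi]_{s,T}.\]
\end{itemize}
By iteration, each condition holds for all large $T$, with a suitable $L$, as soon as it holds for one $T$.

\begin{remark}\label{rem:shift}
Multiplying the state and all inputs by $e^{\sigma t}$ replaces $(A,c)$ by $(A+\sigma I,c+\sigma)$ and reduces \eqref{iss}, $(S_\sigma)$ and $(D_\sigma)$ to the case $\sigma=0$. Static linear feedback laws are unchanged. We therefore take $\sigma=0$ in all proofs.
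\end{remark}

\section{Controller Design}\label{sec:design}
The control law is
\begin{equation}\label{law}
U(t)=\cosh(\omega)\,K(t)X(t)+\int_0^1k(1,z)u(z,t)\dd z,\qquad
k(x,z):=-\partial_xI_0\big(\omega\sqrt{x^2-z^2}\big),
\end{equation}
where $\omega>0$ is a parameter and $I_j$ denotes the modified Bessel function of order $j$. Its purpose is to make $u(0,t)$ follow $K(t)X(t)$.

\subsection{The Choice of a Lipschitz Gain}
We say that a bounded gain $K:[0,\infty)\to\R^{1\times N}$ \emph{has rate $\lambda$} if the transition matrix of $F:=A+BK$ satisfies, for some $m\ge1$,
\begin{equation}\label{rate}
|\Phi_F(t,s)|\le me^{-\lambda(t-s)},\qquad t\ge s\ge0.
\end{equation}

\begin{theorem}\label{thm:gain}
If $(S_\sigma)$ holds, there is a bounded Lipschitz gain with a rate $\lambda>\sigma$. It can be chosen so that $\sup_t|K^{(i)}(t)|\le\alpha^{i+1}i!$ for some $\alpha$ and all $i\ge0$.
\end{theorem}
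\begin{proof}
\textbf{Step 1: smooth open-loop controls.} Split $(0,T)$ into $n$ equal intervals. Choose smooth functions $0\le\phi_i\le1$, with $\phi_i$ compactly supported in the $i$-th interval, such that $\int_0^T(1-\sum_i\phi_i)\le T/n$. For bounded $b$,
\[
[b]_{s,T}\le\sum_i\Big|\int\phi_i(t-s)b(t)\dd t\Big|+\frac{3T}n\sup_{[s,s+T]}|b|.
\]
Let $\Phi$ be the transition matrix of $A$, and let $R_i:=\int\Phi(s+T,t)B(t)\phi_i(t-s)\dd t$. Fix $n\ge12LTMe^{MT}$. Condition $(S_0)$, applied to $\eta(t)=\Phi(s+T,t)^\top\zeta$, gives
\[
|\Phi(s+T,s)^\top\zeta|\le\tfrac34|\zeta|+L\sum_i|R_i^\top\zeta|,\qquad\zeta\in\R^N.
\]
The right side is the support function of the compact convex set $\{Y-\sum_ia_iR_i:|Y|\le\frac34,\ |a_i|\le L\}$. This set therefore contains the image of the unit ball under $\Phi(s+T,s)$. So for each $X(s)$ there is $v=\sum_ia_i\phi_i(\cdot-s)$, with $|a_i|\le L|X(s)|$, such that $\dot X=AX+Bv$ gives $|X(s+T)|\le\frac34|X(s)|$.

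\textbf{Step 2: adding an integrator.} Write $\dot X=AX+Bv$, $\dot v=W$ as $\dot Z=\mathcal AZ+\mathbf eW$, where $Z=(X,v)$ and $\mathbf e$ is the last basis vector. Starting at any time $s$, bring $v$ linearly to zero in unit time and then repeat Step~1. This gives
\[
\int_s^\infty(|Z|^2+W^2)\dd t\le h_2|Z(s)|^2
\]
with $h_2$ independent of $s$. Since $\mathcal A$ is bounded, every trajectory also satisfies $\int_s^{s+1}(|Z|^2+W^2)\dd t\ge h_1|Z(s)|^2$ for some fixed $h_1>0$. The finite-horizon Riccati solutions for this cost, with zero terminal value, thus increase to a symmetric matrix $P$ with
\[
h_1I\le P\le h_2I,\qquad\dot P+\mathcal A^\top P+P\mathcal A=P\mathbf e\mathbf e^\top P-I\quad\text{a.e.}
\]
In particular, $P$ is Lipschitz.

\textbf{Step 3: removing the integrator.} Partition $P$ according to $Z=(X,v)$ and put $K:=-P_{22}^{-1}P_{21}$. This gain is bounded and Lipschitz. If $\dot X=(A+BK)X$, then $Z=(X,KX)$ is a trajectory of the extended system, with $W=\frac{\mathrm d}{\mathrm dt}(KX)$, and $\mathbf e^\top PZ=0$. Hence $\frac{\mathrm d}{\mathrm dt}Z^\top PZ=-|Z|^2$, which gives \eqref{rate} with $\lambda=1/(2h_2)$.

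Finally, extend $K$ by $K(0)$ to $t<0$ and convolve it with a narrow Gaussian. The result is uniformly close to $K$, so it has a positive rate by Gronwall's inequality. It is entire and bounded on $|\operatorname{Im}t|\le1$, so Cauchy's estimates give the derivative bounds.
\end{proof}

In many cases any bounded stabilizing gain can simply be averaged. Call $b$ \emph{mean-continuous} if $\sup_s\int_s^{s+1}|b(t+h)-b(t)|\dd t\to0$ as $h\downarrow0$. A bounded measurable function has this property if it is uniformly continuous, periodic, or piecewise constant with a dwell time.

\begin{proposition}\label{prop:avg}
Let $K$ be a bounded measurable gain with a rate $\lambda>\sigma$. If $B$ or $K$ is mean-continuous, then for small $h>0$ the bounded Lipschitz gain $K_h(t):=h^{-1}\int_t^{t+h}K$ has a rate larger than $\sigma$.
\end{proposition}
\begin{proof}
Choose $T$ with $me^{-\lambda T}\le\frac14$ and let $\Delta:=B(K_h-K)$. Then $\sup_s[\Delta]_{s,T}\to0$ as $h\to0$. This is immediate if $K$ is mean-continuous. If $B$ is, a change of variable moves the translation from $K$ to $B$, with an error $O(h)$ from the endpoints. Now
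\[
\Phi_{F+\Delta}(s+T,s)-\Phi_F(s+T,s)=\int_s^{s+T}\Phi_F(s+T,t)\Delta(t)\Phi_{F+\Delta}(t,s)\dd t.
\]
The outer factors are bounded and Lipschitz in $t$, uniformly in $s$ and $h$. Integration by parts bounds the integral by a constant times $[\Delta]_{s,T}$. Hence $\sup_s|\Phi_{F+\Delta}(s+T,s)|\le\frac12$ for small $h$.
\end{proof}

\subsection{Properties of the Kernel}
The kernel $k$ is smooth and nonpositive on $0\le z\le x\le1$, and it solves \cite{SK04}
\begin{equation}\label{keq}
k_{xx}-k_{zz}=\omega^2k,\qquad k(x,x)=-\tfrac12\omega^2x,\qquad k_z(x,0)=0.
\end{equation}
Define $(\mathcal Tu)(x):=u(x)-\int_0^xk(x,z)u(z)\dd z$.

\begin{lemma}\label{lem:k}
We have $|k(x,0)|\le\omega e^{\omega x}(\omega x)^{-1/2}$, $1+\|k(\cdot,0)\|_1\le\cosh\omega$, and $|(\mathcal Tf)(x)|\le\cosh(\omega x)\|f\|_\infty$. On each $L^p$, the norm of $\mathcal T$ is at most $\cosh\omega$, and $\mathcal T$ has an inverse of norm at most $e^{\max|k|}$.
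\end{lemma}
\begin{proof}
We have $|k(x,0)|=\omega I_1(\omega x)$. Since $\cos\theta\le1-2\theta^2/\pi^2$ on $[0,\pi]$,
\[
I_1(r)\le I_0(r)=\frac1\pi\int_0^\pi e^{r\cos\theta}\dd\theta\le e^rr^{-1/2}.
\]
Termwise integration gives $\int_0^xI_0(\omega\sqrt{x^2-z^2})\dd z=\omega^{-1}\sinh\omega x$. Differentiating this identity, and separately integrating the definition of $k$ in $x$, we get
\[
1+\int_0^x|k(x,z)|\dd z=\cosh\omega x,\qquad1+\int_z^1|k(x,z)|\dd x=I_0\big(\omega\sqrt{1-z^2}\big)\le\cosh\omega.
\]
The bounds on $\mathcal T$ follow by Schur's test, and the bound on $\mathcal T^{-1}$ follows from the Neumann series of a Volterra operator.
\end{proof}

\subsection{Derivation of the Target System}
Let $r:=KX$, and let $\tilde y:=y-r$ be the tracking error.

\begin{proposition}\label{prop:target}
Under the law \eqref{law}, the function $w:=\mathcal Tu$ satisfies $w(0,\cdot)=y$ and, in the sense of \eqref{weak},
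\begin{subequations}\label{target}
\begin{align}
\dot X&=FX+B\tilde y+D,\label{tX}\\
w_t&=w_{xx}+(c(t)-\omega^2)w+\mathcal Tf+k(x,0)g,\\
w_x(0,t)&=g(t),\qquad w(1,t)=\cosh(\omega)\,r(t)+d_1(t).
\end{align}
\end{subequations}
\end{proposition}
The proof is in Appendix~\ref{app:target}. Put $E(t,s):=\exp\big(\int_s^tc-\omega^2(t-s)\big)$ and $w_0:=\mathcal Tu_0$. Formula \eqref{duh}, applied to $w(t)/E(t,0)$, gives
\begin{multline}\label{wrep}
w(t)=E(t,0)S(t)w_0+\int_0^tE(t,s)\Big\{H(\cdot,t-s)\big(\cosh(\omega)r(s)+d_1(s)\big)+S(t-s)\mathcal Tf(s)\\
+\big(S(t-s)k(\cdot,0)-G(\cdot,0,t-s)\big)g(s)\Big\}\dd s.
\end{multline}

\section{ISS Assessment of the Closed-Loop System}\label{sec:iss}
In this section $K$ is a bounded Lipschitz gain satisfying \eqref{rate} with $\lambda>0$, and $M$ is enlarged so that $|K|,|\dot K|\le M$. The symbol $\lesssim$ hides constants that depend only on $M,m,\lambda$, and not on $\omega$. We fix $t_1>0$ and write $\bar D,\bar f,\bar d_0,\bar d_1$ for the essential suprema of the disturbances up to time $t_1$. We take $\omega\ge2M$ and set
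\[
\nu:=\sqrt{\omega^2-M},\qquad q(t):=e^{-\nu^2t}(\pi t)^{-1/2},\qquad\psi(t):=me^{-\lambda t}.
\]
Then
\begin{equation}\label{nu}
\nu\ge\frac\omega2\ge1,\quad\omega-\nu\le\frac M\omega\le\frac12,\quad E(t,s)\le e^{-\nu^2(t-s)},\quad\|q\|_{L^1}=\frac1\nu,\quad q*q\le1.
\end{equation}
By \eqref{tX}, on $[0,t_1]$,
\begin{equation}\label{Xconv}
|X|\le\psi|X_0|+M\psi*|\tilde y|+\frac m\lambda\bar D.
\end{equation}

\subsection{Estimate for the Tracking Error}
\begin{lemma}\label{lem:track}
There is $\omega_0=\omega_0(M,m,\lambda)$ such that, for $\omega\ge\omega_0$, we have $|\tilde y|\le\beta+\delta$ a.e.\ on $[0,t_1]$, where the function $\beta\ge0$ and the constant $\delta$ satisfy
\begin{gather*}
\|\beta\|_{L^1}\lesssim\omega^{-1/2}|X_0|+\|w_0\|_1,\qquad\sup(q*\beta)\lesssim|X_0|+\|w_0\|_1,\\
\delta\lesssim\delta_0:=\omega^{-1/2}(\bar D+\bar d_0)+\omega^{-1}\bar f+e^{-\omega}\bar d_1.
\end{gather*}
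\end{lemma}
\begin{proof}
We evaluate \eqref{wrep} at $x=0$ and estimate each term. The initial term is at most $q(t)\|w_0\|_1$.

\emph{The term with $r$.} Let $\varrho(t):=\cosh(\omega)e^{-\omega^2t}H(0,t)$ and $\Pi(t):=\int_t^\infty\varrho$. By \eqref{G2}, $\varrho$ is a probability density. Differentiating its Laplace transform gives
\[
\|\Pi\|_{L^1}=\int_0^\infty t\varrho(t)\dd t=\frac{\tanh\omega}{2\omega}.
\]
The term equals $\int_0^t\varrho(t-s)e^{\int_s^tc}\,r(s)\dd s$. It differs from $\varrho*r$ by at most $\kappa_1*|r|$, where $\kappa_1(t):=(e^{Mt}-1)\varrho(t)$ and
\[
\|\kappa_1\|_{L^1}=\frac{\cosh\omega}{\cosh\nu}-1\le e^{\omega-\nu}-1\le\frac{2M}\omega.
\]
Integration by parts gives $\varrho*r-r=-\Pi\,r(0)-\Pi*\dot r$.

\emph{The term with $g$.} It is at most $\kappa_2*|g|$, where
\[
\kappa_2(t):=e^{-\nu^2t}\Big(G(0,0,t)+\int_0^1G(0,z,t)|k(z,0)|\dd z\Big).
\]
By \eqref{G2}, Lemma~\ref{lem:k} and \eqref{nu},
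\[
\|\kappa_2\|_{L^1}\le\frac1\nu+\frac\omega\nu\int_0^1\frac{e^{(\omega-\nu)z}}{\sqrt{\omega z}}\dd z\le\frac9{\sqrt\omega}.
\]

\emph{The terms with $f$ and $d_1$.} In the same way, they are at most
\[
\frac{\bar f}\nu\int_0^1e^{-\nu z}\cosh(\omega z)\dd z\le\frac{4\bar f}\omega\qquad\text{and}\qquad\frac{\bar d_1}{\cosh\nu}\le4e^{-\omega}\bar d_1.
\]

Now $|r|\lesssim|X|$, $|\dot r|\lesssim|X|+|\tilde y|+\bar D$ and $|g|\lesssim|X|+|\tilde y|+\bar d_0$. Adding the estimates gives
\[
|\tilde y|\le M\Pi|X_0|+q\|w_0\|_1+\kappa*(|X|+|\tilde y|)+\delta_1,\qquad\delta_1\lesssim\delta_0,
\]
where $\kappa$ is a constant multiple of $\Pi+\kappa_1+\kappa_2$, so that $\|\kappa\|_{L^1}\lesssim\omega^{-1/2}$. Inserting \eqref{Xconv} yields $|\tilde y|\le a+\tilde\kappa*|\tilde y|+\delta_2$, with
\[
a:=(M\Pi+\kappa*\psi)|X_0|+q\|w_0\|_1,\qquad\tilde\kappa:=\kappa+M\kappa*\psi,\qquad\delta_2\lesssim\delta_0.
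\]
Choose $\omega_0\ge2M$ so that $\|\tilde\kappa\|_{L^1}\le\frac12$ for $\omega\ge\omega_0$, and iterate the inequality. The remainder $\tilde\kappa^{*n}*|\tilde y|$ tends to zero in $L^1(0,t_1)$. Hence $|\tilde y|\le\beta+2\delta_2$, where $\beta:=a+\sum_{n\ge1}\tilde\kappa^{*n}*a$.

We have $\|\beta\|_{L^1}\le2\|a\|_{L^1}$ and, because convolutions commute, $\sup(q*\beta)\le2\sup(q*a)$. The stated bounds follow from \eqref{nu}, $\Pi\le1$ and $\psi\le m$.
\end{proof}

\subsection{Estimate for the ODE Plant}
\begin{lemma}\label{lem:ode}
For $\omega\ge\omega_0$ and $t\le t_1$,
\[
|X(t)|-m|X_0|-\frac m\lambda\bar D\lesssim\omega^{-1/2}|X_0|+e^\omega\|u_0\|_1+\delta_0.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:track} gives $\psi*|\tilde y|\le m\|\beta\|_{L^1}+m\delta/\lambda$. Insert this in \eqref{Xconv} and use $\|w_0\|_1\le e^\omega\|u_0\|_1$.
\end{proof}

\subsection{Estimate for the PDE Plant}
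\begin{lemma}\label{lem:pde}
For $\omega\ge\omega_0$, $t\le t_1$ and $1\le p\le\infty$,
\[
\|w(t)\|_p\lesssim e^{2\omega}\big(\|(X_0,u_0)\|_p+\bar D+\bar f+\bar d_0+\bar d_1\big).
\]
\end{lemma}
\begin{proof}
By \eqref{wrep}, \eqref{G1}, \eqref{G2} and Lemma~\ref{lem:k},
\[
\|w(t)\|_p\le\cosh(\omega)\Big(\|u_0\|_p+M\sup_{[0,t]}|X|+\bar d_1+\bar f+(q*|g|)(t)\Big).
\]
Moreover, $(q*|g|)(t)\lesssim\sup_{[0,t]}|X|+\sup(q*\beta)+\delta+\bar d_0$. Apply Lemmas~\ref{lem:track} and~\ref{lem:ode}.
\end{proof}

\subsection{Estimate for the Closed-Loop System}
\begin{theorem}\label{thm:iss}
Let $A,B,C,c,l$ be measurable functions of time bounded by $M$. Let $K$ be Lipschitz, with $|K|,|\dot K|\le M$, and satisfy \eqref{rate}. Let $0\le\sigma<\lambda$. There are constants $\omega_0$ and $\mathcal N_0$, depending only on $M,m,\lambda,\sigma$, with the following property.

For every $\omega\ge\omega_0$, system \eqref{sys} under the law \eqref{law} is $\sigma$-ISS in $L^p$ for all $1\le p\le\infty$, with $\mathcal N$ depending only on $M,m,\lambda,\sigma,\omega$. Furthermore,
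\begin{multline}\label{decouple}
|X(t)|\le\Big(m+\frac{\mathcal N_0}{\sqrt\omega}\Big)\Big(e^{-\sigma t}|X_0|+\frac{|D|_{\sigma,t}}{\lambda-\sigma}\Big)\\
+\mathcal N_0\Big(e^{\omega-\sigma t}\|u_0\|_1+\frac{|f|_{\sigma,t}}\omega+\frac{|d_0|_{\sigma,t}}{\sqrt\omega}+e^{-\omega}|d_1|_{\sigma,t}\Big).
\end{multline}
\end{theorem}
\begin{proof}
For $\sigma=0$, combine Lemmas~\ref{lem:ode} and~\ref{lem:pde}, taken with $t_1=t$, and the bound on $\mathcal T^{-1}$. The general case follows from Remark~\ref{rem:shift}, which replaces $M$ by $M+\sigma$ and $\lambda$ by $\lambda-\sigma$.
\end{proof}

\begin{remark}
The law \eqref{law} does not contain $C$, $c$ or $l$, so one controller serves all such coefficients bounded by $M$. As $\omega\to\infty$, the first line of \eqref{decouple} tends to the estimate of the directly actuated ODE, and the gains from $f,d_0,d_1$ to $X$ vanish. The price is that the bounds on the PDE state and on the response to $u_0$ grow with $\omega$.
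\end{remark}

\section{Necessary and Sufficient Conditions}\label{sec:iff}
\subsection{State Feedback}
We first show that a very weak form of stabilization already forces $(S_\sigma)$. No bound on the size of the control is assumed.

\begin{proposition}\label{prop:nec}
Allow $c=c(x,t)$. Suppose that there are a causal controller and a constant $R>0$ with the following property: for zero initial state, $f=d_0=d_1=0$, and every continuous $D$ with $|D(t)|\le e^{-\sigma t}$,
\begin{equation}\label{bibs}
\|(X,u)(t)\|_1\le Re^{-\sigma t},\qquad t\ge0.
\end{equation}
Then $(S_\sigma)$ holds.
\end{proposition}
\begin{proof}
\textbf{Step 1: the traces $y$ are uniformly close to Lipschitz functions.} Test \eqref{weak} with $\chi\varphi_n$, which removes $U$. Add and subtract $4M^2\ip{\chi u}{\varphi_n}$, integrate as in \eqref{duh}, and evaluate at $x=0$. With $\tilde G(z,t):=e^{-4M^2t}G(0,z,t)$, this gives
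\begin{multline}\label{yloc}
y(t)=\int_0^t\Big(\ip{u(s)}{2\chi'\tilde G_z(\cdot,t-s)}+\ip{(\chi''+(c+4M^2)\chi)u(s)}{\tilde G(\cdot,t-s)}\\-\tilde G(0,t-s)g(s)\Big)\dd s.
\end{multline}
The kernels $\chi'\tilde G_z$ and $\tilde G$ lie in $L^1(0,\infty;C[0,1])$, and $\|\tilde G(0,\cdot)\|_{L^1}\le1/(2M)$ by \eqref{G1}. Thus $|y|\le C_MR+M\tilde G(0,\cdot)*|y|$, and iteration gives $|y|\le2C_MR$. So $g$ is also bounded independently of $D$.

Approximate the kernels in \eqref{yloc}, in the $L^1$-norm, by kernels that are $C^1$ in time and compactly supported in $(0,\infty)$. We obtain $L_1$, independent of $D$, and a decomposition
\begin{equation}\label{split}
y=y_1+y_2,\qquad|y_1|,|\dot y_1|\le L_1,\qquad|y_2|\le\frac1{2M}.
\end{equation}

\textbf{Step 2: test disturbances.} Fix $s\ge0$, $T\ge1$ and a nonzero solution of $\dot\eta=-A^\top\eta$. Let $0\le\theta\le1$ be continuous and vanish on $[0,s]$. Apply the two disturbances $D_\pm:=\pm\theta\eta/|\eta|$. By causality, $X_+(s)=X_-(s)$. The half-differences $X:=(X_+-X_-)/2$ and $y:=(y_+-y_-)/2$ satisfy $|X|\le R$, \eqref{split}, and
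\[
\int_s^t\theta|\eta|=\eta(t)^\top X(t)-\int_s^t(B^\top\eta)\,y.
\]
Put $V(t):=\int_s^t|\eta|$ and $J:=2L_1(1+T)[B^\top\eta]_{s,T}$, and let $t\le s+T$. The contribution of $y_2$ to the last integral is at most $V(t)/2$ in modulus. After integration by parts, that of $y_1$ is at most $J/2$. Letting $\theta\to1$ on $(s,\infty)$, we get
\[
V-J\le2R|\eta|=2R\dot V\qquad\text{on }[s,s+T].
\]
Hence $e^{-t/(2R)}(V(t)-J)$ is nondecreasing there, and
\[
e^{-M}|\eta(s)|\le V(s+1)\le J+2Re^{-(T-1)/(2R)}|\eta(s+T)|.
\]
For $T$ large, depending only on $M$ and $R$, this is $(S_0)$.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $A,B,C,c,l$ be bounded measurable functions of time, and let $\sigma\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some causal controller has the property \eqref{bibs}.
\item[(ii)] Condition $(S_\sigma)$ holds.
\item[(iii)] There is a bounded Lipschitz gain with a rate $\lambda>\sigma$.
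\item[(iv)] For some bounded Lipschitz $K$ and all large $\omega$, the law \eqref{law} makes \eqref{sys} $\sigma$-ISS in $L^p$ for all $1\le p\le\infty$.
\end{enumerate}
If $B$ is mean-continuous, then ``Lipschitz'' may be replaced by ``measurable'' in (iii).
\end{theorem}
\begin{proof}
Proposition~\ref{prop:nec}, Theorem~\ref{thm:gain} and Theorem~\ref{thm:iss} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). The implication (iv)$\Rightarrow$(i) is immediate from \eqref{iss}. The last assertion is Proposition~\ref{prop:avg}.
\end{proof}

\begin{remark}
By (iii), the achievable rates form an interval $[0,\sigma^*)$, possibly empty or unbounded, which depends only on $(A,B)$. Any ISS estimate with comparison functions of classes $\mathcal{KL}$ and $\mathcal K$ implies (i) for $\sigma=0$. So whenever some causal controller gives ISS, the law \eqref{law} gives exponential ISS. By Theorem~\ref{thm:gain}, a gain with the derivative bounds assumed in \cite{BZZZ} then exists as well.
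\end{remark}

\subsection{Space-Dependent Reaction and Output Feedback}
For every solution, the flux at the actuated end is defined as a distribution by
\begin{equation}\label{flux}
\int u_x(1,t)\phi(t)\dd t:=\iint\Big(\chi''u\phi-(1-\chi)\big(u\dot\phi+(cu+f)\phi\big)\Big)\dd x\dd t,\qquad\phi\in C_c^\infty(0,\infty).
\end{equation}
This agrees with the usual flux when $u$ is regular near $x=1$. A \emph{flux feedback} is a causal map from $u_x(1,\cdot)$ to $U$ for which the closed loop is uniquely solvable on every interval $(0,t)$. It has no other access to the state, and in particular it does not measure $X$.

\begin{theorem}\label{thm:out}
Let $A(t),B(t),C(t),l(t)$ and $c(x,t)$ be bounded and measurable, and let $\sigma\ge0$.
\begin{enumerate}
\item[(a)] Some causal controller makes \eqref{sys} $\sigma$-ISS in $L^2$ if and only if $(S_\sigma)$ holds.
\item[(b)] Some flux feedback makes \eqref{sys} $\sigma$-ISS in $L^2$ if and only if both $(S_\sigma)$ and $(D_\sigma)$ hold.
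\end{enumerate}
In both cases a linear sampled-data controller suffices.
\end{theorem}
The proof is in Appendix~\ref{app:out}. Unlike \eqref{law}, these controllers use the coefficients one sampling period in advance, and their constants come from a compactness argument.

\section{Examples}\label{sec:ex}
\emph{The example of \cite{BZZZ}.} There $B=(\cos t,-\sin t)^\top$ and $A=-I+3BB^\top+J_0$, where $J_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The gain $K=-3B^\top$ gives $F=-I+J_0$, so $m=\lambda=1$. Hence \eqref{law} achieves every rate $\sigma<1$, for any bounded $C(t),c(t),l(t)$.

The unit vector $\eta=(\sin t,\cos t)^\top$ solves $\dot\eta=-(A+I)^\top\eta$ and satisfies $B^\top\eta=0$. Thus $(S_1)$ fails, and $\sigma^*=1$. For comparison, the parameter values used in \cite{BZZZ} give a rate of about $0.019$ in the main theorem of that paper.

\emph{A stabilizable ODE that cannot be stabilized through the PDE.} Let $N=1$, $A=0$ and $B(t)=\sin(t^2)$. The bounded gain $K=-B$ has rate $\frac12$, because the Fresnel integrals are bounded. But $[B]_{s,T}\le1/s$ by the second mean value theorem, so $(S_0)$ fails for $\eta\equiv1$. By Proposition~\ref{prop:nec}, no causal controller gives ISS, whatever the bounded coefficients $C,c,l$ are. So ``Lipschitz'' cannot be dropped from Theorem~\ref{thm:iff}(iii) in general, even when $B$ and $K$ are entire functions.

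\section{Conclusions}
For system \eqref{sys} with bounded measurable coefficients, input-to-state stabilization at a given rate is possible exactly when the ODE has a bounded Lipschitz gain with a larger rate. When the reaction coefficient depends on time only, an explicit law with a fixed Bessel kernel achieves it in all $L^p$-norms. In the $L^2$-norm, flux feedback is possible exactly when a dual condition also holds. We have not optimized the growth of the constants in $\omega$, and we have not given a flux feedback in closed form.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:wp}}\label{app:wp}
The integrated ODE, formula \eqref{duh}, and its value at $x=0$ form a linear Volterra system for $(X,u,y)$ with values in $\R^N\times L^1\times\R$. By \eqref{G1} and the boundedness of $H(0,\cdot)$, its kernel is $O((t-s)^{-1/2})$ on $[0,T]$, also in the feedback case. Its forcing is $O(t^{-1/2})$. Successive approximation gives a unique integrable solution, and $|X|+\|u\|_1+|y|\le C_Tt^{-1/2}R_0$, where $R_0$ is the size of the initial state and the inputs.

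Insert this bound in the ODE and in \eqref{duh}. We first see that $|X|+\|u\|_1$, and hence $U$, is bounded. The bounds $G\le(\pi t)^{-1/2}$ and $\int_0^\infty H\dd t=1$ then give the $L^p$ estimate, and dominated convergence gives continuity in $x\in[0,1)$.

Conversely, every solution satisfies the Volterra system. Indeed, $g\in L^1_{\rm loc}$ implies $\int_0^t(t-s)^{-1/2}|g(s)|\dd s<\infty$ for a.e.\ $t$, and at such $t$ the right side of \eqref{duh} is continuous at $x=0$. Other initial times are handled by translation. \qed

\subsection{Proof of Proposition~\ref{prop:target}}\label{app:target}
Equation \eqref{tX} and the identity $w(0,\cdot)=y$ are immediate. Let $\varphi\in\mathcal V$ and
\[
\tilde\varphi(z):=(\mathcal T^*\varphi)(z)=\varphi(z)-\int_z^1k(x,z)\varphi(x)\dd x.
\]
Using \eqref{keq} and integrating by parts twice, we find that $\tilde\varphi\in\mathcal V$ and
\[
\tilde\varphi'(1)=\varphi'(1),\qquad\tilde\varphi(0)=\varphi(0)-\ip{k(\cdot,0)}\varphi,\qquad\tilde\varphi''=\mathcal T^*(\varphi''-\omega^2\varphi)+k(1,\cdot)\varphi'(1).
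\]
Since $\ip w\varphi=\ip u{\tilde\varphi}$ and $c$ does not depend on $x$, \eqref{weak} gives
\begin{multline*}
\tfrac{\mathrm d}{\mathrm dt}\ip w\varphi=\ip w{\varphi''}+\ip{(c-\omega^2)w+\mathcal Tf+k(\cdot,0)g}\varphi\\-g\varphi(0)-\big(U+d_1-\ip{k(1,\cdot)}u\big)\varphi'(1).
\end{multline*}
Substituting \eqref{law} yields \eqref{target}. \qed

\subsection{Proof of Theorem~\ref{thm:out}}\label{app:out}
The necessity of $(S_0)$ in (a) and (b) is Proposition~\ref{prop:nec}. Steps 1--3 prove sufficiency, and Step~4 proves the necessity of $(D_0)$.

Let $\mathcal H:=\R^N\times L^2$, with Hilbert norm $\|\cdot\|$. Fix $T,L$ valid for the assumed conditions, and a sequence $\phi_i\in C_c^\infty(0,T)$ whose span is dense in $H^1_0(0,T)$. We use the following unique continuation theorem \cite{SS}: if $\Omega$ is an interval, $c\in L^\infty$, and a solution $u\in H^{2,1}_{\rm loc}(\Omega\times(0,T))$ of $u_t=u_{xx}+cu$ vanishes on $\Omega'\times(0,T)$ for a nonempty open set $\Omega'\subset\Omega$, then $u=0$.

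\textbf{Step 1: compactness.} We claim that for each $\varepsilon>0$ there is $n$, valid for all coefficients bounded by $M$, with the following property. Suppose that a solution with zero inputs satisfies $\|(X_0,u_0)\|\le1$ and $|\int u_x(1,t)\phi_i\dd t|\le1/n$ for $i\le n$. Then
\begin{equation}\label{comp}
\|u(T)\|_2+|X(T)-\xi(T)|+[C\xi]_{0,T}\le\varepsilon,\qquad\text{where }\dot\xi=A\xi,\ \xi(0)=X_0.
\end{equation}

Otherwise, take a counterexample, indexed by $n$, for each $n$. By uniqueness, these solutions are the variational ones associated with $\mathbb V:=\{v\in H^1(0,1):v(1)=0\}$. The energy estimate bounds $X_n$ in $L^\infty$, $u_n$ in $L^2(0,T;\mathbb V)$, and $\partial_tu_n$ in $L^2(0,T;\mathbb V')$. By the Aubin--Lions lemma, along a subsequence $u_n\to u$ in $L^2(0,T;C[0,1])$. We may also assume that $c_n\to c$ weakly-$*$ in $L^\infty$.

The limit lies in $L^2(0,T;\mathbb V)$, solves $u_t=u_{xx}+cu$, and has zero flux by \eqref{flux}. By local regularity it is of class $H^{2,1}$ up to $x=1$ for positive times. Its extension by zero therefore solves the equation in $(0,2)\times(0,T)$, and unique continuation gives $u=0$.

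Thus $y_n\to0$ in $L^2(0,T)$, and so $X_n-\xi_n\to0$ uniformly. The energy identity gives, for $\tau\le t$,
\[
\|u_n(t)\|_2^2\le\|u_n(\tau)\|_2^2+2\int_0^T\big(M\|u_n\|_2^2+|y_ng_n|\big).
\]
Averaging over $\tau\in(0,t)$ shows that $\|u_n(t)\|_2\to0$ uniformly on $[\delta,T]$, for every $\delta>0$. Identity \eqref{weak} with $\varphi=\varphi_0$ then gives $[C_nX_n]_{\delta,T-\delta}\to0$. Since $C_nX_n$ is uniformly bounded, it follows that $[C_n\xi_n]_{0,T}\to0$. So \eqref{comp} holds for large $n$, a contradiction.

\textbf{Step 2: controller and observer gains.} On the interval $[jT,(j+1)T]$ define three operators:
\begin{itemize}
\item $\mathcal S_j:\mathcal H\to\mathcal H$ is the free evolution over the interval;
\item $\mathcal O_j:\mathcal H\to\R^n$ gives the moments $\int u_x(1,t)\phi_i(t-jT)\dd t$, $i\le n$, of the free solution;
\item $\mathcal R_j:\R^n\to\mathcal H$ gives the state reached from zero with $U=\sum_ia_i\phi_i(\cdot-jT)$.
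\end{itemize}
For fixed $n$, they are bounded uniformly in $j$ by Lemma~\ref{lem:wp} and \eqref{flux}.

Assume $(D_0)$, and apply Step~1 with $\varepsilon=1/(4L+4)$. If $\|h\|=1$ and $|\mathcal O_jh|\le1/n$, then \eqref{comp} gives $\|\mathcal S_jh\|\le\frac12+(L+1)\varepsilon=\frac34$. Hence, with $L':=n\sup_j\|\mathcal S_j\|$,
\[
\|\mathcal S_jh\|^2\le\|\tfrac34h\|^2+|L'\mathcal O_jh|^2,\qquad h\in\mathcal H.
\]
The map $(\frac34h,L'\mathcal O_jh)\mapsto\mathcal S_jh$ therefore extends to a linear contraction from $\mathcal H\times\R^n$ to $\mathcal H$. Its second component, multiplied by $L'$, is an operator $\mathcal L_j:\R^n\to\mathcal H$ with
\[
\|\mathcal L_j\|\le L',\qquad\|\mathcal S_j-\mathcal L_j\mathcal O_j\|\le\tfrac34.
\]

Assume now $(S_0)$. The adjoint system is
\[
-\dot\eta=A^\top\eta-C^\top\zeta(0,t),\quad-\zeta_t=\zeta_{xx}+c\zeta,\quad\zeta_x(0,t)=l\zeta(0,t)-B^\top\eta,\quad\zeta(1,t)=0.
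\]
In reversed time it has the form \eqref{sys}, with $(A^\top,-C^\top,-B^\top)$ in place of $(A,B,C)$, and $(S_0)$ takes the place of $(D_0)$. For $U$ as above and zero disturbances, pairing $\zeta$ with $u-(1-\chi)U$ and using \eqref{flux} gives
\[
\big(\eta^\top X+\ip\zeta u\big)\Big|_{jT}^{(j+1)T}=-\int\zeta_x(1,t)U(t)\dd t.
\]
So $\mathcal S_j^*$ is the evolution of the adjoint system, and $-\mathcal R_j^*$ gives its flux moments. Repeat the preceding argument with the functions $\phi_i(T-\cdot)$, and take adjoints. This yields uniformly bounded operators $\mathcal K_j:\mathcal H\to\R^n$ with
\[
\|\mathcal S_j-\mathcal R_j\mathcal K_j\|\le\tfrac34.
\]
The claim of Step~1 remains true when $n$ is increased, so one $n$ serves both constructions.

\textbf{Step 3: the closed loop.} Let $h_j$ be the state at time $jT$. On $[jT,(j+1)T]$, apply the control with coefficient vector $a^j:=-\mathcal K_j\hat h_j$. In (a), take $\hat h_j:=h_j$. In (b), take $\hat h_0:=0$ and
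\[
\hat h_{j+1}:=\mathcal S_j\hat h_j+\mathcal R_ja^j+\mathcal L_j(o_j-\mathcal O_j\hat h_j),
\]
where $o_j$ is the vector of measured flux moments minus the known contribution of $a^j$. Then
\begin{align*}
h_{j+1}&=(\mathcal S_j-\mathcal R_j\mathcal K_j)h_j+\mathcal R_j\mathcal K_j(h_j-\hat h_j)+e_j,\\
h_{j+1}-\hat h_{j+1}&=(\mathcal S_j-\mathcal L_j\mathcal O_j)(h_j-\hat h_j)+e_j'\qquad\text{in case (b)}.
\end{align*}
By Lemma~\ref{lem:wp} and \eqref{flux}, the terms $e_j,e_j'$ are bounded by a constant times the supremum of the disturbances on that interval. Summing the geometric series, and using Lemma~\ref{lem:wp} between sampling times, gives \eqref{iss} with $p=2$.

\textbf{Step 4: necessity of $(D_0)$.} Suppose that a flux feedback gives \eqref{iss}. Zero data produce the zero solution, so the feedback maps zero flux to $U=0$. Hence \eqref{iss} holds for every solution with $U=0$ and zero flux. We construct such solutions.

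Fix $s\ge0$, $T\ge1$ and a nonzero solution of $\dot\xi=A\xi$. Let $\theta(t):=\int_s^t|\xi|^{-1}$ for $t\ge s$, and $\theta(t):=0$ for $t<s$. Define
\[
X:=\theta\xi,\qquad v(x,\cdot):=-G(x,0,\cdot)*(CX),\qquad u:=\chi v.
\]
The pair $(X,u)$ has zero initial state and zero flux. It solves \eqref{sys} with $U=d_1=0$ and
\[
D=\dot\theta\xi-Bv(0,\cdot),\qquad f=-2\chi'v_x-(\chi''+c\chi)v,\qquad d_0=-lv(0,\cdot).
\]
The kernels $G(\cdot,0,t)$ and $\chi'G_x(\cdot,0,t)$ lie in $L^1(0,\infty;C[0,1])$. Split each into a part that is small in $L^1$ and a compactly supported $C^1$ part, and integrate by parts in the latter. Since $|\dot\theta\xi|\le1$, the sum of the disturbance norms on $[0,s+T]$ is at most
\[
1+\frac1{2\mathcal N}\sup_{[s,s+T]}|X|+L_1[CX]_{s,T},
\]
with $L_1$ independent of $s,T,\xi$. By \eqref{iss} and the second mean value theorem,
\[
\sup_{[s,s+T]}\theta|\xi|\le2\mathcal N\big(1+L_1[CX]_{s,T}\big),\qquad[CX]_{s,T}\le\frac{Te^{MT}}{|\xi(s)|}[C\xi]_{s,T}.
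\]
If $L_1Te^{MT}[C\xi]_{s,T}\ge|\xi(s)|$, then $|\xi(s+T)|\le L_1Te^{2MT}[C\xi]_{s,T}$. Otherwise $\theta|\xi|\le4\mathcal N$ on $[s,s+T]$, that is, $\dot\theta\ge\theta/(4\mathcal N)$. Since $\theta(s+1)\ge e^{-M}/|\xi(s)|$, we then have
\[
|\xi(s+T)|\le\frac{4\mathcal N}{\theta(s+T)}\le4\mathcal Ne^{M-(T-1)/(4\mathcal N)}|\xi(s)|.
\]
For $T$ large, the two cases together give $(D_0)$. \qed

\end{document}
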